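# Monotone Linear Weighted Complementarity Reformulations of Rational and Piecewise Affine Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask which nonlinear maps can be lifted exactly, by adding complementary pairs with fixed weights, to a monotone linear weighted complementarity problem (LWCP). A rational map has such a lifting if and only if it is a monotone affine map plus the gradient of a weighted logarithmic barrier of hyperplanes. The proof classifies the rational maps that have only real zeros after every symmetric positive definite affine perturbation. In contrast, every strictly monotone piecewise affine map on a convex polyhedron has a lifting, and all its weights can be taken to be zero. Strictness cannot be dropped: a monotone piecewise affine map on $\mathbb R^4$ without any lifting is constructed.

**Keywords.** Monotone lifting; Piecewise affine map; Rational map; Smoothing function; Weighted complementarity problem.

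**2020 MSC.** 90C33, 47H05, 14P10.

## 1. Introduction

In [15], Tian, Yu, Zhang and Ye gave a smoothing Newton algorithm for the LWCP

$$x\ge0,\quad s\ge0,\quad xs=w,\quad Px+Qs+Ry=a,\tag{1.1}$$

in the unknowns $(x,s,y)\in\mathbb R^n\times\mathbb R^n\times\mathbb R^m$. Here $w\ge0$, there are $n+m$ linear equations, and $R$ has full column rank. Their analysis concerns *monotone* problems, for which $P\Delta x+Q\Delta s+R\Delta y=0$ implies $\Delta x^T\Delta s\ge0$.

Problem (1.1) is due to Potra [12]. Its appeal is that some nonlinear problems take this form exactly. The examples recalled in [15] are the Fisher market, linear programming with weighted centering [1], and quadratic programming with weighted centering [12]. Once a problem is a monotone LWCP, interior-point methods [2, 12] and smoothing Newton methods [14, 15, 18] are available. It is natural to ask how far the list extends. For which maps $F$ can the problem

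$$u\ge0,\quad F(u)\ge0,\quad uF(u)=c,\qquad u\in\mathbb R^d,\tag{1.2}$$

be turned into a monotone LWCP, for all weights $c$ at once, by adding variables? We call such a reformulation a *lifting* of $F$ (Definition 2.1).

Several earlier results are close to this question. Eaves and Lemke [5] proved that piecewise linear systems and linear complementarity problems are equivalent, without requiring monotonicity. Juditsky and Nemirovski [7] developed conic representations of monotone operators, a different notion in the same spirit. Varchenko [16] proved that the critical points of a weighted logarithmic barrier of an essential real hyperplane arrangement are real. Related reality theorems appear in [3, 6, 13]. These results start from an arrangement and deduce reality. We need a converse, and we know of none in several variables.

In this paper, we obtain the following results.

(a) A rational map has a lifting on some nonempty open set if and only if

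$$F(u)=Mu+q-\sum_{j=1}^k w_j\frac{\nabla\ell_j}{\ell_j(u)},\qquad M+M^T\succeq0,\quad w_j>0,\tag{1.3}$$

where $k\ge0$ and the $\ell_j$ are nonconstant real affine functions with distinct zero sets (Theorem 3.3). Thus, among problems with a rational gradient, Potra's quadratic programming and weighted centering problem is the only example.

(b) The rational maps with the reality property of Definition 3.1 are given by the same formula, except that the weights may be nonnegative quadratic polynomials whose quadratic parts are jointly dominated by $M$ (Theorem 3.2). The smoothing function of [15] produces a weight of precisely this kind.

(c) Every strictly monotone piecewise affine map on a convex polyhedron has a lifting with zero weights (Theorem 4.2). This fails for merely monotone maps, even if positive weights are allowed (Theorem 4.4).

Section 2 defines liftings and derives two necessary conditions. Sections 3 and 4 treat rational and piecewise affine maps. Section 5 contains examples, and Section 6 concludes.

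We use the following notation. The product $xs$ is componentwise, $\|\cdot\|$ is the Euclidean norm, and $\mathrm i=\sqrt{-1}$. The transpose $T$ involves no conjugation, and $\Delta$ denotes the difference of two values. A map $F$ is monotone if $\Delta u^T\Delta F\ge0$, and strictly monotone if this inequality is strict for $\Delta u\ne0$.

## 2. The Monotone Lifting of a Map

In this section, we define liftings, relate them to (1.2), and derive two necessary conditions.

**Definition 2.1.** Let $\Omega\subset\mathbb R^d$ and $F:\Omega\to\mathbb R^d$. A *lifting* of $F$ on $\Omega$ consists of a vector $w\in\mathbb R^n_+$ and an affine subspace $L$ of points $(u,v,x,s)\in\mathbb R^{2d+2n}$ such that

(L1) for every $u\in\Omega$, there are $x,s\ge0$ with $xs=w$ and $(u,F(u),x,s)\in L$;

(L2) $\Delta u^T\Delta v+\Delta x^T\Delta s\ge0$ on the direction space $L_0=L-L$.

A sum of maps with liftings has a lifting: keep both sets of pairs and add the two vectors $v$. Note also that, for nonnegative vectors with $xs=x's'=w$,

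$$-\Delta x_i\Delta s_i=\begin{cases}w_i(\Delta x_i)^2/(x_ix_i'),&w_i>0,\\ x_is_i'+x_i's_i,&w_i=0.\end{cases}\tag{2.1}$$

In particular, $\Delta x_i\Delta s_i\le0$.

**Theorem 2.2.** *Let $F:\mathbb R^d_+\to\mathbb R^d$ be continuous.*

*(i) If $F$ has a lifting $(w,L)$ on $\mathbb R^d_+$, then there is a monotone LWCP, with linear equations independent of $c$, that has the following property. For every $c\ge0$, the solutions of (1.2) are exactly the vectors formed by the first $d$ coordinates of its solutions with weight $(c,w)$.*

*(ii) Conversely, if a monotone LWCP has this property for a fixed $w$ and all $c>0$, then $F$ has a lifting on $\{u>0:F(u)>0\}$.*

*Proof.* (i) On $L_0$, put $\xi=(\Delta u,\Delta x)$ and $\eta=(\Delta v,\Delta s)$. Condition (L2) says that $\|\xi-\eta\|\le\|\xi+\eta\|$. Hence $\xi-\eta=B(\xi+\eta)$ for a linear contraction $B$ on a subspace. Extend $B$ by zero on the orthogonal complement, and put $P=I-B$ and $Q=-I-B$. For a suitable $a$, the solution set of $P(u,x)+Q(v,s)=a$ contains $L$ and satisfies (L2). This gives a monotone LWCP with $m=0$.

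By (L1), each solution of (1.2) extends to a solution of this LWCP. Conversely, let $(u,v,x,s)$ solve the LWCP. By (L1), (L2) and (2.1),

$$(u'-u)^T(F(u')-v)\ge0\qquad\text{for all }u'\ge0.$$

Following Minty [10], let $u'$ tend to $u$ along coordinate directions. We obtain $F_j(u)\ge v_j$, with equality if $u_j>0$. Thus $F(u)\ge0$ and $uF(u)=uv=c$.

(ii) Let $L$ be the projection of the solution set of the linear equations that omits $y$. Then (L2) holds. Given $u>0$ with $F(u)>0$, take $c=uF(u)$. In the corresponding solution of the LWCP, the partner of $u_j$ is $c_j/u_j=F_j(u)$. This is (L1). □

Part (i) of the next lemma uses the imaginary-part argument that is familiar from reality theorems for hyperplane arrangements.

**Lemma 2.3.** *Let $F$ have a lifting on $\Omega$, and let $V\subset\mathbb C^{2d}$ be the Zariski closure of its graph over $\Omega$.*

*(i) $(\operatorname{Im}u)^T\operatorname{Im}v\ge0$ for all $(u,v)\in V$.*

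*(ii) Let $U\subset\mathbb R^d$ be nonempty and open, and let $G:U\to\mathbb R^d$ be continuous. Suppose that each $(u,G(u))$ is a limit of points $z_k/\lambda_k$ with $z_k\in V$ and $\lambda_k\to+\infty$. Then $G$ is linear on some nonempty open subset of $U$.*

*Proof.* Let $X$ be the set of points of the complexification of $L$ with $xs=w$, and let $Y$ be its projection to the coordinates $(u,v)$. By Chevalley's theorem, $Y$ is constructible, so its Zariski and Euclidean closures coincide [11, Chapter 2]. By (L1), every point of $V$ is therefore a limit of points of $Y$.

(i) At a point of $X$, we have $\operatorname{Im}x_i\operatorname{Im}s_i\le0$. Indeed, this product is zero if $w_i=0$, and it equals $-w_i(\operatorname{Im}x_i)^2/|x_i|^2$ otherwise. The imaginary part of the point lies in $L_0$. So (L2) gives the assertion on $Y$, and hence on $V$.

(ii) For $I\subset\{1,\dots,n\}$, let

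$$E_I=\{(u,v):(u,v,x,s)\in L_0\text{ for some }x,s\text{ with }x_I=0,\ s_{I^c}=0\}.$$

By (L2), $u^Tv\ge0$ on $E_I$. Thus $(u,v)\mapsto u+v$ is injective on $E_I$, and $\dim E_I\le d$.

Fix $u\in U$. Moving $z_k$ by at most one, we may assume that $(z_k,x^k,s^k)\in X$ for some $x^k,s^k$. Along a subsequence, there is a fixed $I$ with $|x_i^k|\le\sqrt{w_i}$ for $i\in I$ and $|s_i^k|\le\sqrt{w_i}$ for $i\notin I$. Then

$$\lambda_k^{-1}(z_k,x_I^k,s_{I^c}^k)\to(u,G(u),0,0).$$

The left side is within $O(1/\lambda_k)$ of the corresponding coordinate projection of the complexification of $L_0$. This projection is a closed subspace, so it contains the limit. Taking real parts, we get $(u,G(u))\in E_I$.

The finitely many relatively closed sets $\{u\in U:(u,G(u))\in E_I\}$ cover $U$, so one of them has an interior point. The corresponding $E_I$ projects onto $\mathbb R^d$ and has dimension at most $d$. It is therefore the graph of a linear map. □

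## 3. Rational Maps

In this section, $F=N/p$, where $N_1,\dots,N_d,p$ are real polynomials in $d$ variables with no common factor.

**Definition 3.1.** The map $F$ is *real-rooted* if, for every real symmetric positive definite $S$ and every $g\in\mathbb R^d$, all solutions $z\in\mathbb C^d$ of $F(z)+Sz+g=0$ with $p(z)\ne0$ are real.

We use the classical description of rational Pick functions [4, Chapter II]. If a real rational function $\psi$ of one variable satisfies $\operatorname{Im}\psi(t)\ge0$ wherever it is defined in the upper half-plane, then

$$\psi(t)=\kappa_1t+\kappa_0-\sum_l\frac{c_l}{t-t_l},\qquad\kappa_1\ge0,\quad c_l>0,\quad\kappa_0,t_l\in\mathbb R.\tag{3.1}$$

**Theorem 3.2.** *The following statements are equivalent.*

*(i) $F$ is real-rooted.*

*(ii) $(\operatorname{Im}z)^T\operatorname{Im}F(z)\ge0$ whenever $p(z)\ne0$.*

*(iii) There are real $M$ and $q$, nonconstant real affine functions $\ell_j$ with distinct zero sets, and polynomials $w_j\ge0$ on $\mathbb R^d$ of degree at most two, with homogeneous quadratic parts $w_j^{(2)}$, such that*

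$$F(u)=Mu+q-\sum_{j=1}^kw_j(u)\frac{\nabla\ell_j}{\ell_j(u)},\qquad y^TMy\ge\sum_{j=1}^kw_j^{(2)}(y)\quad(y\in\mathbb R^d).\tag{3.2}$$

*In (iii), one can arrange that $w_j=w_j\circ\Pi_j\not\equiv0$, where $\Pi_j$ is the orthogonal projection onto $\{\ell_j=0\}$.*

*Proof.* (i)⇔(ii). Write $y=\operatorname{Im}z$ and $\eta=\operatorname{Im}F(z)$. A solution of $F(z)+Sz+g=0$ satisfies $y^T\eta+y^TSy=0$, so (ii) forces $y=0$. Conversely, if $y^T\eta<0$ at some $z$, then

$$S=I-\frac{yy^T}{y^Ty}-\frac{\eta\eta^T}{y^T\eta}$$

is positive definite and $Sy=-\eta$. Thus $g=-F(z)-Sz$ is real, and (i) fails.

(iii)⇒(ii). For complex numbers $r$ and $\ell\ne0$, direct expansion gives

$$\operatorname{Im}\ell\cdot\operatorname{Im}(-r^2/\ell)=\frac{(\operatorname{Im}(\bar r\ell))^2}{|\ell|^2}-(\operatorname{Im}r)^2\ge-(\operatorname{Im}r)^2.$$

Each $w_j$ is a sum of squares of real affine functions $r_{jl}$, and $\sum_l(\operatorname{Im}r_{jl}(z))^2=w_j^{(2)}(y)$. Since $y^T\nabla\ell_j=\operatorname{Im}\ell_j(z)$, we obtain

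$$y^T\operatorname{Im}F(z)\ge y^TMy-\sum_jw_j^{(2)}(y)\ge0$$

off the hyperplanes $\ell_j=0$. By continuity, this holds wherever $p\ne0$.

(ii)⇒(iii). We may assume that $F\not\equiv0$. There are four steps.

*Step 1. We have $\deg N\le\deg p+1$, where $\deg N=\max_i\deg N_i$.*

Suppose that $\delta=\deg N-\deg p\ge2$. The limit $H(z)=\lim_{\lambda\to+\infty}\lambda^{-\delta}F(\lambda z)$ is a nonzero rational map, homogeneous of degree $\delta$. It satisfies the inequality in (ii) wherever the leading form of $p$ is nonzero. Applying that inequality at $e^{\mathrm i\theta}z$ gives

$$\operatorname{Re}\big(e^{\mathrm i(\delta-1)\theta}\,\bar z^TH(z)\big)-\operatorname{Re}\big(e^{\mathrm i(\delta+1)\theta}z^TH(z)\big)\ge0\qquad(\theta\in\mathbb R).$$

This trigonometric polynomial has mean zero, so it vanishes identically. Hence $\bar z^TH(z)=0$ on an open set. Differentiation with respect to $\bar z$ gives $H=0$, a contradiction.

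*Step 2. The poles of $F$ lie on real hyperplanes.*

Let $h$ be an irreducible complex factor of $p$, of multiplicity $\rho$. Put $Z=\{h=0\}$ and $G=h^\rho F$. Let $Z^\circ$ be the dense Zariski open subset of $Z$ on which $\nabla h$, $p/h^\rho$ and $N$ are nonzero.

Fix $z\in Z^\circ$ and a vector $\xi$ with $\nabla h(z)^T\xi=1$. As $\varepsilon\downarrow0$,

$$\varepsilon^\rho F(z+\varepsilon e^{\mathrm i\theta}\xi)\to e^{-\mathrm i\rho\theta}G(z).$$

By (ii), $\operatorname{Im}\big(e^{-\mathrm i\rho\theta}G(z)^T\operatorname{Im}z\big)\ge0$ for every $\theta$. Therefore

$$G(z)^T(z-\bar z)=0\qquad(z\in Z^\circ).\tag{3.3}$$

Let $z(\zeta)$ be a holomorphic chart of $Z^\circ$ on a polydisc centered at zero, with $z(0)=z_0$ arbitrary. (For $d=1$, the chart is a point.) The holomorphic function

$$(\zeta,\omega)\mapsto G(z(\zeta))^T\big(z(\zeta)-\overline{z(\bar\omega)}\big)$$

vanishes for $\omega=\bar\zeta$, and hence identically. Setting $\zeta=0$ and conjugating, we find that $\overline{G(z_0)}^{\,T}(\bar z_0-z)=0$ for all $z\in Z$ near $z_0$.

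Since $Z$ is irreducible and $G(z_0)\ne0$, it follows that $Z$ is a hyperplane $\{\nu^Tz+\beta=0\}$, and that $G(z_0)$ is a nonzero multiple of $\bar\nu$. Now (3.3) gives $\nu^T(z-\bar z)=0$ on $Z$. Thus $Z$ is invariant under conjugation, and $\nu,\beta$ can be taken real.

Consequently, $p$ is a constant multiple of $\prod_j\ell_j^{\rho_j}$, with $\ell_j$ real and affine. Writing $\nu_j=\nabla\ell_j$ and $Z_j=\{\ell_j=0\}$, we have

$$\ell_j^{\rho_j}F=\gamma_j\nu_j\quad\text{on }Z_j^\circ,$$

where $\gamma_j$ is a real rational function on $Z_j$ without zeros in $Z_j^\circ$.

*Step 3. Each $\rho_j$ equals one, and $-\gamma_j$ is a polynomial of degree at most two, nonnegative at real points.*

Fix $\xi\in\mathbb R^d$ with $\nu_l^T\xi\ne0$ for all $l$, and let $u\in Z_j^\circ$ be real. By (ii), the function $\psi(t)=\xi^TF(u+t\xi)$ has the form (3.1). Its leading term at zero is $\gamma_j(u)(\nu_j^T\xi)^{1-\rho_j}t^{-\rho_j}$. Hence $\rho_j=1$ and $\gamma_j(u)<0$. All terms of (3.1) have nonnegative imaginary part at $t=\mathrm i\lambda$, $\lambda>0$, so

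$$0<-\gamma_j(u)\le\lambda\operatorname{Im}\psi(\mathrm i\lambda).$$

Take $\lambda=1+\|u\|$. We have $|\ell_l(u+\mathrm i\lambda\xi)|\ge\lambda|\nu_l^T\xi|$ for every $l$. By Step 1, $\|N(u+\mathrm i\lambda\xi)\|\le C\lambda^{\deg p+1}$. It follows that

$$|\gamma_j(u)|\le C'(1+\|u\|)^2\tag{3.4}$$

on a dense subset of $Z_j\cap\mathbb R^d$, with $C'$ independent of $u$.

The reduced denominator of $\gamma_j$ is a product of real affine functions on $Z_j$. A nonconstant factor would make $\gamma_j$ unbounded near a generic real zero of that factor. So $\gamma_j$ is a polynomial, and (3.4) bounds its degree by two.

*Step 4. The representation.*

Put $w_j=-\gamma_j\circ\Pi_j$. The polynomial vector $p\,(F+\sum_jw_j\nu_j/\ell_j)$ vanishes on every $Z_j$, so it is divisible by $p$. Its degree is at most $\deg p+1$. The quotient is therefore an affine map $Mu+q$.

Finally, let $y$ be real with all $\nu_j^Ty\ne0$. By (ii),

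$$0\le\lim_{\lambda\to+\infty}\lambda^{-1}y^T\operatorname{Im}F(\mathrm i\lambda y)=y^TMy-\sum_jw_j^{(2)}(y).$$

By continuity, the inequality holds for all $y$. □

**Theorem 3.3.** *Let $\Omega\subset\mathbb R^d$ be connected with nonempty interior, and let $p\ne0$ on $\Omega$. The rational map $F$ has a lifting on $\Omega$ if and only if it has the form (1.3). In particular, a polynomial map has a lifting on $\Omega$ only if it is affine.*

*Proof.* Let $F$ have the form (1.3). Changing signs, we may assume that $\ell_j>0$ on $\Omega$. As in Potra's transformation [12], define $L$ by

$$x_j=\ell_j(u),\qquad v=Mu+q-\sum_js_j\nabla\ell_j.$$

Then $\Delta u^T\Delta v+\Delta x^T\Delta s=\Delta u^TM\Delta u\ge0$, and $s_j=w_j/\ell_j(u)$ gives (L1).

Conversely, let $F$ have a lifting. Since $\Omega$ has an interior point, the variety $V$ of Lemma 2.3 contains all points $(z,F(z))$ with $p(z)\ne0$. By Lemma 2.3(i) and Theorem 3.2, $F$ has the form (3.2) with $w_j=w_j\circ\Pi_j\not\equiv0$. Off the hyperplanes $\nu_j^Tu=0$,

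$$G(u):=\lim_{\lambda\to+\infty}\frac{F(\lambda u)}{\lambda}=Mu-\sum_jw_j^{(2)}(u)\frac{\nu_j}{\nu_j^Tu}.$$

By Lemma 2.3(ii), the rational map $G$ is linear, so it has no poles. For each $j$, the sum of the $w_l^{(2)}$ with $\nu_l$ parallel to $\nu_j$ must therefore vanish on $\nu_j^\perp$. The summands are nonnegative, so $w_j^{(2)}=0$ on $\nu_j^\perp$. As $w_j=w_j\circ\Pi_j$, the polynomial $w_j$ is affine. Being nonnegative and nonzero, it is a positive constant. □

For gradients, we obtain a converse to reality theorems of Varchenko's type.

**Corollary 3.4.** *Let $F$ and $\Omega$ be as in Theorem 3.3, and let the Jacobian of $F$ be symmetric. Then $F$ is real-rooted if and only if it has a lifting on $\Omega$, and this holds if and only if $F$ is the gradient of*

$$\tfrac12u^TMu+q^Tu-\sum_jw_j\log|\ell_j(u)|,$$

*with $M=M^T\succeq0$, constants $w_j>0$, and $\ell_j$ as in (1.3).*

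*Proof.* Let $F$ be real-rooted, and take (3.2) with $w_j=w_j\circ\Pi_j$. Multiply $F'-F'^T=0$ by $\ell_j$ and restrict to $Z_j$. This gives $\nu_j\nabla w_j^T=\nabla w_j\nu_j^T$ on $Z_j$. Since $\nabla w_j$ is orthogonal to $\nu_j$, it vanishes there. So every $w_j$ is constant, and then $M=M^T$. The other implications follow from Theorem 3.3, Lemma 2.3(i) and Theorem 3.2. □

## 4. Piecewise Affine Maps

In this section, polyhedra are closed and convex, have nonempty interior, and may be unbounded. A map on a polyhedron is *piecewise affine* (respectively, *piecewise polynomial*) if it is continuous and is affine (respectively, polynomial) on each of finitely many polyhedra covering its domain.

The idea is to regard $\Delta u^T\Delta F$ as a squared distance on each piece, and to fold the resulting space into a Euclidean space. We use the following theorem, due to Zalgaller [17] for $k\le4$ and to Krat [8] in general; see also [9].

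**Theorem 4.1.** [8, 9, 17] *Let each simplex of a finite $k$-dimensional simplicial complex carry a Euclidean metric compatible with its affine structure, and let these metrics agree on common faces. Then there is a continuous map of the complex into $\mathbb R^k$ that is affine and isometric on each simplex of some finite subdivision.*

**Theorem 4.2.** *Every strictly monotone piecewise affine map $F$ on a polyhedron $\Omega\subset\mathbb R^d$ has a lifting on $\Omega$ with $w=0$.*

*Proof.* We first homogenize. Let $F(u)=M_ku+q_k$ on the piece $\Omega_k$. Strict monotonicity gives $M_k+M_k^T\succ0$. Let $\hat\Omega$ and $\hat\Omega_k$ be the closed cones in $\mathbb R^{d+1}$ generated by $\Omega\times\{1\}$ and $\Omega_k\times\{1\}$. They are polyhedral, and the $\hat\Omega_k$ cover $\hat\Omega$. Define

$$\hat F(u,t)=(M_ku+tq_k,\ Ct)\qquad\text{on }\hat\Omega_k,$$

with $C$ so large that all these linear maps have positive definite symmetric part.

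The definitions clearly agree on overlaps with $t>0$. If $(u,0)\in\hat\Omega_k\cap\hat\Omega_l$, then $u$ is a recession direction of both pieces. Since $F$ is Lipschitz, its values on two parallel rays stay a bounded distance apart, so $M_ku=M_lu$. Thus $\hat F$ is well defined and continuous.

Next, triangulate the convex polytope $D=\hat\Omega\cap[-1,1]^{d+1}$ so that each simplex lies in some $\hat\Omega_k$. On each simplex, $(z-z')^T(\hat F(z)-\hat F(z'))$ is the square of a Euclidean distance, and these distances agree on common faces. By Theorem 4.1, there are a subdivision and a map $f:D\to\mathbb R^{d+1}$ such that

$$K(z,z'):=(z-z')^T(\hat F(z)-\hat F(z'))-\|f(z)-f(z')\|^2$$

vanishes whenever $z,z'$ lie in a common simplex. Subdividing further and translating $f$, we may assume that $0$ is a vertex and $f(0)=0$.

We claim that $K\ge0$ on $D\times D$. Divide the segment from $z$ to $z'$ at points $z_0,\dots,z_r$ such that consecutive points lie in a common simplex. Write $z_l-z_{l-1}=\theta_l(z'-z)$, with $\theta_l>0$ and $\sum_l\theta_l=1$. By the Cauchy–Schwarz inequality,

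$$\|f(z')-f(z)\|^2\le\sum_l\frac{\|f(z_l)-f(z_{l-1})\|^2}{\theta_l}=\sum_l(z'-z)^T\big(\hat F(z_l)-\hat F(z_{l-1})\big).$$

The last sum telescopes, which proves the claim.

Let $r_1,\dots,r_n$ be the vertices adjacent to $0$, and put $A_{ij}=\frac12K(r_i,r_j)\ge0$. Since $K(r_i,0)=0$, we have $\|f(r_i)\|^2=r_i^T\hat F(r_i)$. Hence

$$A_{ij}=f(r_i)^Tf(r_j)-\tfrac12\big(r_i^T\hat F(r_j)+r_j^T\hat F(r_i)\big).\tag{4.1}$$

Define $L$ by

$$(u,1)=\sum_ix_ir_i,\qquad(v,C)=\sum_ix_i\hat F(r_i),\qquad s=Ax.$$

By (4.1),

$$\Delta u^T\Delta v+\Delta x^T\Delta s=\Big\|\sum_i\Delta x_if(r_i)\Big\|^2\ge0,$$

which is (L2).

The simplices containing $0$ generate cones that cover $\hat\Omega$, and $\hat F$ is linear on each of these cones. For $u\in\Omega$, we can therefore write $(u,1)=\sum_ix_ir_i$ with $x\ge0$ supported on the vertices of one simplex. Then $v=F(u)$ and $s=Ax\ge0$. If $x_i>0$, then $A_{ij}=0$ for all $j$ with $x_j>0$, so $s_i=0$. This is (L1) with $w=0$. □

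**Corollary 4.3.** *(i) A strictly monotone piecewise polynomial map on a polyhedron has a lifting if and only if it is piecewise affine.*

*(ii) Let $d=1$. Let a closed interval be divided into finitely many nondegenerate closed intervals $J_k$, and let $F$ agree on each $J_k$ with a rational function $F_k$ that has no pole there. Then $F$ has a lifting if and only if every $F_k$ has the form (1.3).*

*Proof.* In both parts, necessity follows from Theorem 3.3 applied to each piece. Sufficiency in (i) is Theorem 4.2.

For sufficiency in (ii), let $\pi_k$ be the nearest-point projection onto $J_k=[\beta,\beta']$. Up to a constant, $F=\sum_kF_k\circ\pi_k$, so it suffices to lift one summand. Let $L_k$ be a lifting of $F_k$ on $J_k$. Add two pairs $(x_\pm,s_\pm)$ of weight zero, omitting the pair for an infinite endpoint, and impose

$$(u-x_++x_-,v,x,s)\in L_k,\qquad s_+=F_k(\beta')-v,\qquad s_-=v-F_k(\beta).$$

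The quadratic form in (L2) equals that of $L_k$. Since $F_k$ is nondecreasing on $J_k$, the choices $x_+=\max\{u-\beta',0\}$ and $x_-=\max\{\beta-u,0\}$ give (L1). □

Without strict monotonicity, the metric in the proof of Theorem 4.2 may degenerate. Its curves of length zero can then be recurrent, and this prevents a lifting.

**Theorem 4.4.** *There is a monotone piecewise affine map $F:\mathbb R^4\to\mathbb R^4$ that has no lifting on $\mathbb R^4$, for any number of pairs and any weights.*

*Proof.* We first construct $F$. Let $\alpha=\sqrt2$ and $D=[0,1+\alpha]\times[-2,2]$, with points $z=(\xi,\eta)$. For an interval $J=[\beta,\beta']$, put

$$h_J(z)=\max\big\{0,\ \min\{\xi-\beta,\beta'-\xi\}-|\eta|\big\}.$$

On the upper half of $D$, use $h_+=h_{[0,1]}+h_{[1,1+\alpha]}$. On the lower half, use $h_-=h_{[0,1+\alpha]}$. Triangulate $D$ so that each triangle lies in one half and the corresponding function $h_\pm$ is affine on it.

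Since $\|\nabla h_\pm\|^2\le2$, the expression $\|\Delta z\|^2-\frac14(\Delta h_\pm)^2$ is the square of a Euclidean distance on each triangle. On the axis $\eta=0$, both functions have slopes $\pm1$, so these distances agree on all common edges. By Theorem 4.1, there is a piecewise affine map $f:D\to\mathbb R^2$ with

$$K(z,z'):=\|\Delta z\|^2-\|\Delta f\|^2=\tfrac14(\Delta h_\pm)^2\tag{4.2}$$

whenever $z,z'$ lie in a common triangle of a subdivision. Thus $f$ is nonexpansive on $D$. Extend it to $\mathbb R^2$ by composing with the nearest-point projection onto $D$, which is piecewise affine and nonexpansive.

For $u=(z,y)\in\mathbb R^2\times\mathbb R^2$, define $F(u)=(z,\ y-2f(z))$. This map is piecewise affine. It is monotone because

$$\Delta u^T\Delta F=\|\Delta z\|^2-\|\Delta f\|^2+\|\Delta y-\Delta f\|^2.\tag{4.3}$$

Suppose that $F$ has a lifting $(w,L)$. The form in (L2) is positive semidefinite on $L_0$, so it equals $\|B\,\cdot\|^2$ there for some matrix $B$. For each $z\in D$, choose a point $\zeta(z)=(u,F(u),x(z),s(z))$ as in (L1), with $u=(z,f(z))$. By (4.3),

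$$K(z,z')=\|B\Delta\zeta\|^2-\sum_i\Delta x_i\Delta s_i\qquad(z,z'\in D).\tag{4.4}$$

Define

$$\Theta(z)=\big(B\zeta(z),\ (\sqrt{w_i}\log x_i(z))_{w_i>0}\big).$$

For $t,t'>0$, we have $(t-t')^2/(tt')\ge(\log t-\log t')^2$. Hence (2.1) and (4.4) give

$$\|\Delta\Theta\|^2\le K(z,z')\le\|\Delta z\|^2.$$

Thus $\Theta$ is continuous. By (4.2), it is constant along every segment in one half of $D$ on which the corresponding $h_\pm$ is constant.

Let $J=[\beta,\beta']$ be one of the three intervals above, and let $\xi\in J$. In the relevant half of $D$, two segments of slopes $\pm1$ on which $h_\pm$ is constant join $(\xi,0)$ to $(\beta+\beta'-\xi,0)$. So $\theta(\xi)=\Theta(\xi,0)$ is invariant under the reflection of each of the three intervals. Composing the reflections, we obtain

$$\theta(\xi)=\theta(\xi+\alpha)\quad(0\le\xi\le1),\qquad\theta(\xi)=\theta(\xi-1)\quad(1\le\xi\le1+\alpha).$$

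This is invariance under rotation by $\alpha$ modulo $1+\alpha$. The rotation has dense orbits, so the continuous function $\theta$ is constant.

Finally, take an edge of the subdivision on the axis. There are only finitely many zero patterns of $(x,s)$, so two distinct points $z,z'$ of this edge have the same pattern. For these points, $\Delta x_i\Delta s_i=0$ whenever $w_i=0$. The other terms on the right of (4.4) vanish because $\Delta\Theta=0$. Hence $K(z,z')=0$. But (4.2) gives $K(z,z')=\frac14(\Delta\xi)^2>0$, a contradiction. □

## 5. Examples

In this section, we apply the results to the smoothing function and the obstacle problem considered in [15].

**5.1. The smoothing function.** Let $\tau\in[0,1]$ and $c>0$. The function of [15] can be written as

$$\phi_\tau^c(\mu,a,b)=a+b-\sqrt{a^2+b^2-2\tau ab+2(1+\tau)c+2\mu^2}.$$

**Example 5.1.** The equation $\phi_\tau^c=0$ means that $a,b>0$ and $ab=c+\mu^2/(1+\tau)$. For fixed $\mu$, it describes a weighted pair. Treat $\mu$ as an unknown, as the smoothing Newton method does, and put

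$$F(a,\mu)=(-b,\mu)=\Big(-\frac{c+\mu^2/(1+\tau)}{a},\ \mu\Big).$$

This map has the form (3.2) with $M=\operatorname{diag}(0,1)$, so it is real-rooted. Its Jacobian has positive semidefinite symmetric part, so it is monotone on $a>0$. However, its residue along $a=0$ is not constant. By Theorem 3.3, it has no lifting on any nonempty open set. Thus symmetry cannot be omitted from Corollary 3.4.

**Example 5.2.** Put $\phi=\phi_\tau^c(0,a,b)$ and

$$F_\tau(a,b)=\Big(\phi-\frac{1+\tau}2b,\ \phi-\frac{1+\tau}2a\Big).$$

The triangle inequality gives $(\Delta a+\Delta b-\Delta\phi)^2\le(\Delta a)^2+(\Delta b)^2-2\tau\Delta a\Delta b$. Equivalently, $(\Delta a,\Delta b)^T\Delta F_\tau\ge\frac12(\Delta\phi)^2$. So $F_\tau$ is monotone for every $\tau$.

It has a lifting exactly when $\tau=1$. In that case, take $x=\sqrt2(a-\phi/2)$ and $s=\sqrt2(b-\phi/2)$. Then $x,s>0$ and $xs=2c$. With $a,b,\phi$ regarded as free parameters of $L$, the form in (L2) equals $\frac12(\Delta\phi)^2$.

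For $\tau<1$, the Zariski closure of the graph over any nonempty open set contains the whole graph, by analyticity. The limit of $F_\tau(\lambda a,\lambda b)/\lambda$ is a linear map minus $\sqrt{a^2+b^2-2\tau ab}\,(1,1)$. It is linear on no nonempty open set, so Lemma 2.3(ii) excludes a lifting, even locally.

**5.2. Obstacle problems with a nonlinear term.**

**Example 5.3.** Let $M=\operatorname{tridiag}(-1,2,-1)$, as in [15, Example 4.2], and let $F(u)=Mu+q+G(u)$. If $G_j(u)=u_j^3$, then $F$ is strongly monotone, but it has no lifting on any nonempty open set by Theorem 3.3. If $G$ is any monotone piecewise affine map on $\mathbb R^d_+$, not necessarily separable or a gradient, then $F$ is strictly monotone. Theorems 4.2 and 2.2 turn the obstacle problem, which is (1.2) with $c=0$, into a monotone linear complementarity problem.

## 6. Conclusions

We determined which rational maps, and which strictly monotone piecewise polynomial maps, lift to a monotone LWCP. Among rational maps, the weights supply logarithmic barriers of hyperplanes and nothing else. Among piecewise affine maps, unweighted pairs already supply every strictly monotone map, while some monotone maps have no lifting at all. We have not bounded the number of pairs in Theorem 4.2, so that theorem gives no complexity estimate. Such a bound, and a classification of general semialgebraic maps, remain open.
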